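# Distribution-Free Robustness with Four Vectors: Regression and Contextual Bandits at the Cost of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Koehler, Moitra and Yau showed that online linear regression with adversarial covariates and Huber-contaminated responses admits an average clean loss independent of the dynamic range $R$. They also showed that minimizing a convex loss cannot achieve this, and their algorithms solve semidefinite programs over stored data. *Does such robustness require second-order information, or can it be had at the cost of stochastic gradient descent?*

We show that what gradient descent lacks is private randomness. Our algorithm stores four vectors and takes $O(d)$ time per round. It tolerates adaptive covariates and any contamination rate $\eta<1/2$. With Gaussian noise of variance $\sigma^2\le R^2$, its clean regret is $O(\eta^2\sigma^2T)+\tilde O(R^2\sqrt T)$. The first term is optimal, and both terms improve on those obtained by semidefinite programming. In contrast, every deterministic gradient-type method with $k\le d-2$ stored vectors loses $\Omega(\min\{\eta^2\sigma R,\eta R^2/k\})$ per round, and we show that this tradeoff is essentially tight.

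## 1 Introduction

### 1.1 Background

In Huber-contaminated online regression, an adversary presents covariates $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, and the learner predicts $\langle w^*,x_t\rangle$, where $\|w^*\|\le R$. With probability $1-\eta$ the learner then sees this value plus noise of size $\sigma$. With probability $\eta$ it sees whatever the adversary likes. Its *clean regret* $\mathrm{Reg}(T)$ is its total squared error against the true values.

Chen, Koehler, Moitra and Yau [CKMY21] identified the regime $\sigma\ll R$ as the difficult one. An average loss of order $\eta^2\sigma^2$ is unavoidable, and they came within a factor $\log(1/\eta)$ of it. They also proved that every convex M-estimator loses $\Omega(\eta^3\sigma R)$.

Their remedy is expensive. It keeps a batch of data and reweights it subject to a $d\times d$ matrix inequality, using a degree-4 sum-of-squares relaxation when $\eta\ge1/3$. Without contamination, a single vector and one gradient step per round suffice. The failure of convex losses suggests that the extra cost might be inherent, so we ask:

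> *Can a learner with the time and memory of gradient descent achieve a clean loss independent of $R$, with no assumptions on the covariates?*

### 1.2 Our Results

In the informal statements, $\eta<0.499$ and the noise is $\mathcal N(0,\sigma^2)$ with $\sigma\le R$.

**Online regression in linear time and space.**

**Theorem 1.1** (Informal version of Theorem 7.1). *There is a randomized algorithm that stores four vectors in $\mathbb R^d$ and $O(1)$ scalars and uses $O(d)$ operations per round. Against any adaptive adversary, with probability $1-\delta$,*
$$\mathrm{Reg}(T)\lesssim \eta^2\sigma^2\,T+R^2\sqrt T\,\log^2T\,\log(2/\delta).$$

The table compares this with earlier methods. Remainders omit logarithms and the dependence on $R,\sigma,\eta$.

| Method | Loss per round as $T\to\infty$ | Remainder | Work per round |
|---|---|---|---|
| Gradient descent on Huber's loss | $\eta^2\sigma R$ | $T^{1/2}$ | $O(d)$ |
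| [CKMY21], cutting planes | $\eta^2\log(1/\eta)\sigma^2$ | $d^{1/6}T^{5/6}$ | semidefinite programs |
| [CKMY21], dimension-free | $\eta^2\log(1/\eta)\sigma^2$ | $T^{9/10}$ | semidefinite programs |
| Theorem 1.1 | $\eta^2\sigma^2$ | $T^{1/2}$ | $O(d)$ |

The bound does not involve $d$, and the algorithm can be run with a kernel. The formal theorem also covers misspecification and asymmetric or heavy-tailed noise, with the same leading dependence on $\eta$ as in [CKMY21].

**Contextual bandits.**

**Theorem 1.2** (Informal version of Corollary 7.2). *For Huber-contaminated linear contextual bandits with $K$ actions, $O(Kd)$ operations per round suffice for clean pseudo-regret $O(\eta\sigma\sqrt K\,T+R\sqrt K\,T^{3/4}\log T)$.*

The corresponding remainders in [CKMY21] are $T^{11/12}$ and, without dependence on $d$, $T^{19/20}$.

**The price of determinism.** A *$k$-vector method* stores $k$ vectors, accesses covariates through inner products, and updates by linear combinations (Definition 4.2). Gradient descent on any loss of the residual, convex or not, is such a method, with or without momentum, averaging and adaptive scalar step sizes. Our algorithm is a 4-vector method with private coins.

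**Theorem 1.3** (Informal version of Theorems 7.3 and 8.1). *Let $3\le k\le d-2$ and $k\le R^2/(\eta\log(1/\eta)\sigma^2)$. As $T\to\infty$, the best loss per round achievable by deterministic $k$-vector methods is*
$$\Theta\big(\min\{\eta^2\sigma R,\ \eta R^2/k\}\big).$$

For constant $\eta$, a deterministic method therefore needs order $\min\{d,R^2/\sigma^2\}$ vectors to do what four vectors do with private coins.

**What we do not prove.** The lower bound concerns $k$-vector methods, not all programs with bounded memory. We do not know whether linear memory allows the remainder $R^2\sqrt T$ to be lowered to $R\sigma\sqrt T+R^2$, up to logarithms. Our constants are not optimized, and they degrade faster than those of [CKMY21] as $\eta\to1/2$.

### 1.3 Roadmap

Section 2 outlines the argument, Section 3 discusses earlier work, and Section 4 fixes the models. Section 5 reduces robust regression to a streaming primitive that we call a probe. Section 6 constructs two probes. Section 7 derives the upper bounds, and Section 8 proves the lower bound.

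## 2 Technical Overview

**Why gradients are not enough.** Suppose the current predictor $w$ errs by about $R$ on an $\eta^2\sigma/R$ fraction of rounds and by about $\eta\sigma$ on the rest. The adversary can arrange that the common rounds exactly cancel the gradient signal of the rare ones. The squared loss is then $\eta^2\sigma R$ per round, and there is no drift toward $w^*$. Our lower bound carries out this attack while keeping each covariate orthogonal to everything the learner has stored.

**A signal that cannot be cancelled.** Put $g_t=1$ if the residual in round $t$ exceeds a threshold $\theta$ in absolute value, and $g_t=-1$ otherwise. Because $\eta<1/2$, the mean of $g_t$ is positive where $w$ is badly wrong and negative where it is nearly right. So if large errors dominate the squared loss, then $G=\sum_tg_tx_tx_t^\top$ is positive in the direction $w^*-w$.

We cannot store $G$. Even its top eigenvector would not tell us which way to move. Instead we run a linear filter that is driven by tiny private noise and can become unstable when $G$ has a large eigenvalue. Its squared output $\omega_t$ is fixed before the corruption coin of round $t$ is tossed. The filter gains energy only when $g_t=1$, so a constant share of the expected weight falls on rounds where $w$ really is wrong. A sign-gradient step with weights $\omega_t$ therefore moves toward $w^*$.

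**Making the filter unstable.** The filter multiplies by $\exp(\zeta g_tx_tx_t^\top)$ in round $t$. These matrices do not commute, so for a given $\zeta$ their product may stay small even when $\lambda_{\max}(G)$ is large. However, the logarithm of its norm is subharmonic in $\zeta\in\mathbb C$. From this we deduce that $\lambda_{\max}(G)\gtrsim\log T$ already forces instability for an $\Omega(1/\log^2T)$ fraction of a half-disc.

**Adaptivity and the rate.** We freeze $w$ for blocks of $m$ rounds, so that the data in a block are independent of the filter's coins. We also draw $\theta$ from a dyadic grid. The expected progress in a block is then proportional to its average loss, up to logarithms. The total overhead is $\tilde O(R^2(m+T/m))$, and we take $m\approx\sqrt T$.

## 3 Related Work

**Robust regression with little memory.** Gradient and Kaczmarz methods for corrupted responses have been analyzed for Gaussian or similarly well-spread covariates [PF20, HNRS20, JNR24]. The near-linear-memory filter of [DKPP22] tolerates corrupted covariates as well, but needs i.i.d. data satisfying stability conditions. Offline, Huber regression is optimal under hypercontractivity [Chi20], and [DGKPX26] study rates and computational barriers for adaptively contaminated responses with clean random covariates. To our knowledge, no earlier linear-memory algorithm attains an $R$-independent squared loss for arbitrary covariates.

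The lower bound of [CKMY21] concerns exact minimizers of convex losses on i.i.d. data. Ours concerns iterative methods on adaptive data, and neither implies the other.

**Streaming eigenvectors.** Our filter is a variant of Oja's rule [Oja82]. Price and Xun [PX24] analyze that rule on adversarial streams and use the growth of its norm as a certificate. A fixed step size can incur linear regret in online PCA [Oja26], while a random real step size gives nearly optimal regret with linear memory against oblivious inputs [PCA26]. We need a different guarantee: a logarithmic, dimension-free detection threshold, and a soundness inequality that holds on every sample path.

Controlling a sum of matrices by products of complex exponentials is the idea behind the multivariate Golden–Thompson inequality [SBT17]. The first step of Lemma 6.1 is the half-disc argument of [GLSS18], and the second is a classical doubling argument [Dom57]. Our deterministic probe uses the shrinkage step of Frequent Directions [Lib13]. Refreshing the randomness whenever the output changes follows sketch switching [BJWY20].

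## 4 Preliminaries

### 4.1 Formal Description of Models

**Definition 4.1** (Huber-contaminated online regression [CKMY21]). Fix $\eta\in(0,1/2)$, $\epsilon\ge0$, a noise law $\mathcal D$, and $w^*$ with $\|w^*\|\le R$. In round $t$:

1. Nature picks $x_t$ with $\|x_t\|\le1$ and $\epsilon_t\in[-\epsilon,\epsilon]$. Let $y_t^*=\langle w^*,x_t\rangle+\epsilon_t$.
2. The learner sees $x_t$ and predicts $\hat y_t$.
3. An independent coin marks the round as corrupted with probability $\eta$, and $\xi_t\sim\mathcal D$ is drawn independently.
4. The learner sees $y_t=y_t^*+\xi_t$ if the round is uncorrupted, and a value of Nature's choice otherwise.

The clean regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\hat y_t-y_t^*)^2$.

Nature may randomize. It knows $w^*$, the algorithm and the transcript, but not the learner's private coins. Our upper bounds also allow it to see the current predictor $w$. They further allow it to choose $\mathcal D$ together with $x_t$, provided the conditions on $\mathcal D$ below hold uniformly.

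In the *bandit* version, Nature presents vectors $z_{t1},\dots,z_{tK}$ and the learner picks an action $a_t$. It then observes its loss by steps 3–4 with $x_t=z_{ta_t}$. Clean pseudo-regret compares its expected uncorrupted loss with that of the best policy.

**Definition 4.2** ($k$-vector method). The learner holds $k$ vectors, initially zero, and any number of scalars. In round $t$ it is told $\|x_t\|$ and the inner products of $x_t$ with its vectors. It predicts, is told $y_t$, and replaces each vector by a linear combination of $x_t$ and the stored vectors. The method is *deterministic* if all predictions and coefficients are functions of the numbers it has been told.

We count exact scalar operations, including exponentials and random draws, at unit cost.

### 4.2 Technical Preliminaries

Let $\kappa=1/2-\eta$ and $T\ge16$. From now on, $\lesssim$ hides factors polynomial in $1/\kappa$. Call $\tau$ *admissible* if
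$$\tau\ge4\epsilon,\qquad \tau\ge R/T,\qquad \Pr[|\xi|>\tau/4]\le\kappa/2.$$
Let $\psi$ denote clipping to $[-\tau,\tau]$, and put
$$b=\eta\tau+\epsilon+|\mathbb E\psi(\xi)|,\qquad \bar\eta=\eta+\Pr[|\xi|>\tau/4],\qquad \bar R=R+\tau.$$

The following Khas'minskii-type lemma is proved in Appendix A.

**Lemma 4.3.** *Let $\ell_1,\dots,\ell_N\in[0,B]$ be an adapted sequence and let $A>0$. Suppose that any $n$ consecutive terms have expected sum at most $An+B$, conditionally on the past. Then with probability $1-\delta$, $\sum_i\ell_i=O(AN+B\log(2/\delta))$.*

## 5 From Probes to Robust Regression

### 5.1 Algorithm Specification and Main Result

A *probe* reads pairs $(x_1,g_1),\dots,(x_m,g_m)$ with $\|x_t\|\le1$ and $g_t\in\{\pm1\}$. After seeing $x_t$ and before seeing $g_t$, it outputs a weight $\omega_t\ge0$. The total weight $W=\sum_t\omega_t$ is at most $1$.

The probe has *parameters* $(s,p,L,\beta)$, with $L\ge1$, if the following hold for every fixed input.

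- **Soundness.** Always, $\sum_t\omega_t(g_t+\kappa/2)\ge-s$.
- **Completeness.** If $\lambda_{\max}(\sum_tg_tx_tx_t^\top)\ge L+\beta\cdot\#\{t:g_t=1\}$, then $W=1$ with probability at least $p$.

Let $\theta_0=16\tau/\kappa^2$. We use one of two sets of thresholds, each with an associated number $J$.

- *Dyadic:* $\Theta=\{\theta_0\}\cup\{2^j\theta_0:j\ge1,\ 2^j\theta_0\le R\}$ and $J=|\Theta|\le\log_2T$.
- *Fixed:* $\Theta=\{\theta_0\}$ and $J=\max\{1,R^2/\theta_0^2\}$.

The fixed choice is needed only for the deterministic algorithm. Set $\mu=\kappa^2/32$ and $\gamma=\kappa p/(64J)$.

> **Algorithm 1: ProbeSGD.** Start with $w=0$. For each block of $m$ rounds:
>
> 1. Set $h=0$, draw $\theta$ uniformly from $\Theta$, and start a fresh probe.
> 2. In each round $t$ of the block:
>    - Predict $\hat y_t=\langle w,x_t\rangle$. Pass $x_t$ to the probe and receive $\omega_t$.
>    - Observe $r_t=y_t-\hat y_t$ and set $h\leftarrow h+\big(\frac\gamma m\psi(r_t)+\mu\theta\,\omega_t\,\mathrm{sign}(r_t)\big)x_t$.
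>    - Pass $g_t=1$ to the probe if $|r_t|>\theta$, and $g_t=-1$ otherwise.
> 3. Replace $w$ by the projection of $w+h$ onto the ball of radius $R$.

In the analysis we pad an incomplete last block with zero covariates. The *loss* of a block is $\ell=\sum_t\langle w^*-w,x_t\rangle^2$.

**Theorem 5.1.** *Let $\tau$ be admissible and $\beta R^2\le\tau^2$. Conditionally on the past, the expected total loss of any $n$ consecutive blocks is*
$$\lesssim\ nm\,(b^2+\beta\bar\eta R^2)+\bar R^2\big(nL+(1+ns)\,mJ/p\big).$$

To prove this, fix a block, number its rounds $1,\dots,m$, and condition on everything before it. Write
$$v=w^*-w,\qquad \Delta_t=\langle v,x_t\rangle,\qquad \phi_t=\min\{\Delta_t^2,\tau|\Delta_t|\},\qquad S=\sum_t\phi_t.$$
Predictions within the block depend only on $w$ and the covariates. Hence *the block's covariates, coins, noise and responses are independent of $\theta$ and of the probe's randomness.*

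Let $\mathbb E_t$ condition on the learner's draws for the block and on everything up to Nature's choice of $(x_t,\epsilon_t)$. This determines $\omega_t$ and $\Delta_t$.

Call a round *good* if it is uncorrupted and $|\xi_t|\le\tau/4$. Put $z_t=1$ in good rounds and $z_t=-1$ otherwise. A round is bad with probability at most $\bar\eta\le(1-\kappa)/2$. Therefore
$$\mathbb E_tz_t\ge\kappa,\qquad\text{and}\qquad |r_t-\Delta_t|\le\tau/2\ \text{ in good rounds.}\tag{1}$$

Split the final value of $h$ into
$$h_1=\frac\gamma m\sum_t\psi(r_t)x_t,\qquad h_2=\mu\theta\sum_t\omega_t\,\mathrm{sign}(r_t)x_t.$$
Let $\Gamma(h)=2\langle h,v\rangle-2\|h\|^2$, and let $v'$ be the value of $v$ in the next block. Projection does not increase the distance to $w^*$, so
$$\|v\|^2-\|v'\|^2\ge\Gamma(h_1)+\Gamma(h_2).\tag{2}$$

### 5.2 The Huber Step Controls Small Errors

**Lemma 5.2.** *For $0<\gamma\le\kappa/64$, we have $\mathbb E\,\Gamma(h_1)\ge\gamma\big(\frac{\kappa}{8m}\mathbb ES-9b^2-\frac{\tau^2}m\big)$.*

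*Proof.* Let $\bar\psi_t=\mathbb E_t\psi(r_t)$ and $f(a)=\mathbb E\psi(a+\xi)$. The function $f$ is nondecreasing and 1-Lipschitz, so
$$\big|\bar\psi_t-(1-\eta)(f(\Delta_t)-f(0))\big|\le b.$$
In particular $|\bar\psi_t|\le\min\{\tau,|\Delta_t|+b\}$, which gives $\bar\psi_t^2\le2\phi_t+2b^2$.

Suppose $|\Delta_t|\le2\tau$. With probability at least $3/4$ we have $|\xi|\le\tau/4$, and then $|\psi(\Delta_t+\xi)-\psi(\xi)|\ge\frac38|\Delta_t|$. By monotonicity of $\psi$, it follows that $|f(\Delta_t)-f(0)|\ge|\Delta_t|/4$. Hence
$$\bar\psi_t\Delta_t\ge\Delta_t^2/8-b|\Delta_t|\ge\Delta_t^2/16-4b^2.$$
If $|\Delta_t|>2\tau$, then (1) gives $\psi(r_t)\Delta_t\ge z_t\tau|\Delta_t|$, and so $\bar\psi_t\Delta_t\ge\kappa\phi_t$. In both cases $\bar\psi_t\Delta_t\ge\kappa\phi_t/8-4b^2$. Thus
$$\mathbb E\langle h_1,v\rangle\ge\gamma\Big(\frac\kappa{8m}\mathbb ES-4b^2\Big).$$

The vectors $(\psi(r_t)-\bar\psi_t)x_t$ are martingale differences with second moment at most $\tau^2$. Therefore
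$$\mathbb E\|h_1\|^2\le\frac{2\gamma^2}{m^2}\Big(m\,\mathbb E\sum_t\bar\psi_t^2+m\tau^2\Big)\le\gamma^2\Big(\frac{4\,\mathbb ES}m+4b^2+\frac{2\tau^2}m\Big).$$
Combine the last two displays and use $\gamma\le\kappa/64$. ∎

### 5.3 The Weighted Step Controls Large Errors

We first show that any weight placed by the probe yields progress.

**Lemma 5.3.** *$\mathbb E\,\Gamma(h_2)\ge2\mu^2\,\mathbb E[\theta^2W]-s\,\mathbb E\theta^2$.*

*Proof.* Condition on $\theta$. In every round,
$$g_t\le-z_t+4|\Delta_t|/\theta,\qquad \mathrm{sign}(r_t)\Delta_t\ge z_t|\Delta_t|-\tau.$$
Both inequalities are trivial in bad rounds. In a good round, $g_t=1$ forces $|\Delta_t|>\theta/2$, and $r_t$ has the sign of $\Delta_t$ unless $|\Delta_t|\le\tau/2$.

Insert the first inequality into soundness and take expectations using (1). This gives
$$\mathbb E\sum_t\omega_t|\Delta_t|\ge\frac\theta4\Big(\frac\kappa2\,\mathbb EW-s\Big).$$
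The second inequality, together with $\tau\le\kappa^2\theta/16$, then yields
$$\mathbb E\langle h_2,v\rangle\ge\mu\theta\Big(\kappa\,\mathbb E\sum_t\omega_t|\Delta_t|-\tau\,\mathbb EW\Big)\ge\mu\theta^2\big(2\mu\,\mathbb EW-s/8\big).$$
Finally, $\|h_2\|^2\le\mu^2\theta^2W^2\le\mu^2\theta^2W$. ∎

Next we show that the probe does place weight when large errors dominate the loss.

**Lemma 5.4.** *We have $\mathbb E[\theta^2W]\ge\dfrac{pX}{64Jm}$, where*
$$X=\kappa\,\mathbb E\ell-\frac{130}{\kappa^2}\,\mathbb ES-8R^2(L+\beta\bar\eta m).$$

*Proof.* Define
$$Z=\sum_tz_t\Delta_t^2,\qquad N=\#\{t:|r_t|>\theta_0\},\qquad Y=Z-\frac{128}{\kappa^2}S-8R^2(L+\beta N).$$
These quantities depend only on the block's data, which we now fix. Suppose $Y>0$.

For a threshold $\theta\in\Theta$, let $G_\theta=\sum_tg_tx_tx_t^\top$. A good round with $|\Delta_t|>2\theta$ has $g_t=1$, so
$$v^\top G_\theta v\ge Z-2\sum_t\Delta_t^2\,\mathbf 1[|\Delta_t|\le2\theta].$$
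The subtracted term is always at most $8m\theta^2$. For $\theta=\theta_0$ it is also at most $(4\theta_0/\tau)S=64S/\kappa^2\le Z/2$.

Call $\theta$ *successful* if $v^\top G_\theta v\ge Z/2$. We have just shown that $\theta_0$ is successful. Since $\|v\|\le2R$, a successful threshold has
$$\lambda_{\max}(G_\theta)\ge Z/(8R^2)>L+\beta N.$$
At most $N$ rounds have $g_t=1$, and the probe's randomness is independent of the data. So completeness gives $W=1$ with probability at least $p$.

We claim that $\mathbb E[\theta^2W\mid\text{data}]\ge pZ/(64Jm)$. Note that $Z\le4mR^2$.

- For the fixed set, $\theta_0^2\ge R^2/J\ge Z/(4Jm)$, which suffices.
- For the dyadic set, it suffices to find one successful $\theta\in\Theta$ with $\theta^2\ge Z/(64m)$. If $Z<16m\theta_0^2$, take $\theta_0$. Otherwise take the largest $\theta=2^j\theta_0$ with $16m\theta^2\le Z$. It lies in $\Theta$ because $\theta\le R/2$, and it is successful because $8m\theta^2\le Z/2$.

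Thus $\mathbb E[\theta^2W\mid\text{data}]\ge pY/(64Jm)$. This holds trivially when $Y\le0$ as well.

It remains to bound $\mathbb EY$. By (1), $\mathbb EZ\ge\kappa\,\mathbb E\ell$. A good round counted by $N$ has $\phi_t\ge\tau^2$, so $\mathbb EN\le\bar\eta m+\mathbb ES/\tau^2$. Using $\beta R^2\le\tau^2$ and $8\le2/\kappa^2$, we get $\mathbb EY\ge X$. ∎

*Proof of Theorem 5.1.* Let $c=\kappa^4p/(2^{17}J)$. Lemma 5.4 and nonnegativity give
$$2\mu^2\,\mathbb E[\theta^2W]\ge\max\{4cX/m,\,0\}\ge cX/m.$$
Substitute Lemmas 5.2 and 5.3 into (2). Since $130c/\kappa^2\le\gamma\kappa/8$, the total coefficient of $\mathbb ES$ is nonnegative, and we drop that term. Rearranging,
$$\mathbb E\ell\le\frac m{c\kappa}\Big(\|v\|^2-\mathbb E\|v'\|^2+9\gamma b^2+\frac{\gamma\tau^2}m+s\,\mathbb E\theta^2\Big)+\frac{8R^2}\kappa(L+\beta\bar\eta m).$$
Here $\gamma/(c\kappa)=2^{11}\kappa^{-4}$, $1/(c\kappa)\lesssim J/p$ and $\theta\lesssim\bar R$. Summed over $n$ blocks, the distance terms telescope to at most $4R^2$. ∎

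## 6 Constructing Probes

Both probes compute a proposal $a_t\ge0$ and output
$$\omega_t=\min\Big\{a_t,\ 1-\sum_{i<t}\omega_i\Big\}.$$
Let $t^*$ be the first round in which the total weight reaches $1$, with $t^*=m+1$ if there is none. Then $\omega_t=a_t$ for $t<t^*$ and $\omega_t=0$ for $t>t^*$.

### 6.1 A Randomized Probe with One Complex Vector

Let $m\le T$, $\rho=\kappa/4$, and $H=\{\zeta\in\mathbb C:|\zeta|\le\rho,\ \mathrm{Re}\,\zeta>0\}$. Define
$$A_t(\zeta)=\exp(\zeta g_tx_tx_t^\top)=I+c_tx_tx_t^\top,\qquad c_t=\frac{e^{\zeta g_t\|x_t\|^2}-1}{\|x_t\|^2},$$
with $c_t=0$ if $x_t=0$. For $\zeta\in H$ we have $|c_t|\le1$.

> **Algorithm 2: RandomProbe.** Draw $\zeta$ uniformly from $H$. Put $\alpha=\mathrm{Re}\,\zeta$, $\nu=\alpha/T^2$ and $u_1=0\in\mathbb C^d$. In round $t$, propose $a_t=|x_t^\top u_t|^2$. After seeing $g_t$, draw an independent uniform sign $\varsigma_t$ and set
> $$u_{t+1}=A_t(\zeta)u_t+\nu\varsigma_tx_t.$$

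An implementation may stop updating at $t^*$. The analysis lets the recursion continue.

**Lemma 6.1.** *Let $F(\zeta)=\ln\|A_m(\zeta)\cdots A_1(\zeta)\|$. Suppose $\lambda:=\lambda_{\max}(\sum_tg_tx_tx_t^\top)\ge120\ln T/\kappa$. Then $F\ge5\ln T$ on at least a $1/(8\log_2^2T)$ fraction of $H$.*

*Proof.* The function $F$ is continuous. It is subharmonic, being a supremum of logarithms of moduli of entire functions. It vanishes on the imaginary axis, where each $A_t$ is unitary. In the right half-plane, $F(\zeta)\le m\,\mathrm{Re}\,\zeta$.

*Step 1: $F$ is large somewhere.* Let $M\ge0$ be the maximum of $F$ on the closed right half-circle of radius $\rho/2$. On the half-disc bounded by this arc, consider
$$U(\zeta)=\tfrac4\pi\,\mathrm{Re}\arctan(2\zeta/\rho).$$
This function is harmonic and nonnegative. It equals $0$ on the open diameter and $1$ on the open arc. At the two corners, $F$ tends to $0$. The maximum principle therefore gives $F\le MU$.

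For real $a\downarrow0$ the product equals $I+a\sum_tg_tx_tx_t^\top+O(a^2)$, so $F(a)\ge a\lambda-O(a^2)$. Also $U(a)\le8a/(\pi\rho)$. Hence $M\ge\pi\rho\lambda/8\ge10\ln T$.

*Step 2: $F$ is large on a large set.* Let $F_+$ equal $\max\{F,0\}$ in the right half-plane and $0$ elsewhere. It is subharmonic on $\mathbb C$, since it is continuous, nonnegative, and zero on the imaginary axis. Define $r>0$ by requiring that $\{\zeta\in H:F(\zeta)\ge5\ln T\}$ have area $\pi r^2/4$.

Suppose $F_+(z)\ge10\ln T$, and the closed disc $D$ of radius $r$ about $z$ lies in $\{|\zeta|\le\rho\}$. The sub-mean-value inequality gives
$$F_+(z)\le5\ln T+\tfrac14\max_DF_+,\qquad\text{so}\qquad\max_DF_+\ge2F_+(z).$$
Starting from the point found in Step 1, we can double the value in this way $j=\lfloor\rho/(2r)\rfloor$ times. Thus $2^j\cdot10\ln T\le m\rho\le T$, and so $\rho/(2r)\le j+1\le\log_2T$.

The fraction in question is $(\pi r^2/4)/(\pi\rho^2/2)\ge1/(8\log_2^2T)$. ∎

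**Proposition 6.2.** *RandomProbe has parameters $s=2/T$, $p=1/(16\log_2^2T)$, $L=120\ln T/\kappa$ and $\beta=0$.*

*Proof. Soundness.* Using $e^a\le1+a+a^2$ for $|a|\le1$, and $2\alpha\le\kappa/2$, we have
$$\|A_tu_t\|^2=\|u_t\|^2+\frac{e^{2\alpha g_t\|x_t\|^2}-1}{\|x_t\|^2}\,a_t\le\|u_t\|^2+2\alpha(g_t+\kappa/2)\,a_t.$$
Let $Q_n=\sum_{t<n}\omega_t(g_t+\kappa/2)$, and note that $2\alpha Q_n\le5/16$. We claim that for all $n\le t^*$,
$$\|u_n\|^2\le2\alpha Q_n+3\nu(n-1)<1.\tag{3}$$
This holds for $n=1$. If it holds for some $n<t^*$, then $\|A_nu_n\|^2\le2\alpha Q_{n+1}+3\nu(n-1)<1$. Adding $\nu\varsigma_nx_n$ then raises the squared norm by at most $3\nu$, which proves the claim.

Since $\alpha\le1/8$, (3) gives $Q_{t^*}\ge4\|u_{t^*}\|^2-2/T$. If $t^*\le m$, the one remaining term of the sum is at least $-\omega_{t^*}\ge-\|u_{t^*}\|^2$. Soundness follows.

*Completeness.* If $W<1$, then $t^*=m+1$ and (3) gives $\|u_{m+1}\|<1$. So it suffices to show that $\|u_{m+1}\|\ge1$ with probability at least $p$.

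Let $P_t=A_m\cdots A_t$ and $P_{m+1}=I$. Then
$$u_{m+1}=\nu\sum_t\varsigma_tP_{t+1}x_t,\qquad P_1-I=\sum_tc_tP_{t+1}x_tx_t^\top.$$
Fix $\zeta\in H$ with $F(\zeta)\ge5\ln T$. By the second identity, some $t$ has $\|P_{t+1}x_t\|\ge(T^5-1)/m\ge T^3$. Moreover $\alpha\ge F(\zeta)/m\ge1/T$, so $\nu\ge T^{-3}$.

Whatever the other signs are, one of the two values of $\varsigma_t$ gives $\|u_{m+1}\|\ge\nu\|P_{t+1}x_t\|\ge1$. Lemma 6.1 completes the proof. ∎

### 6.2 A Deterministic Probe with $k$ Vectors

Write $[B]_+$ for the positive part of a symmetric matrix $B$.

> **Algorithm 3: SketchProbe.** Put $\nu=m^{-4/3}$ and $M_1=0$. In round $t$, propose $a_t=x_t^\top M_tx_t$. After seeing $g_t$, set
> $$B_t=M_t+\nu g_tx_tx_t^\top,\qquad\delta_t=\max\{0,\lambda_{k+1}(B_t)\},\qquad M_{t+1}=[B_t-\delta_tI]_+.$$

Here $\lambda_{k+1}$ is the $(k+1)$-st largest eigenvalue, taken to be $0$ if $d\le k$. Each $M_t$ has rank at most $k$, and its eigenvectors can be maintained as in Definition 4.2.

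**Proposition 6.3.** *SketchProbe has parameters $s=m^{-1/3}$, $p=1$, $L=2m^{2/3}$ and $\beta=1/k$.*

*Proof.* Shrinkage does not increase the Frobenius norm. Hence for $n\le t^*$,
$$\|M_n\|_F^2\le2\nu\sum_{t<n}\omega_tg_t+\nu^2(n-1).\tag{4}$$
Let $a=\|M_{t^*}\|_F$. If $t^*\le m$, then $\omega_{t^*}\le a$. In either case,
$$\sum_t\omega_tg_t\ge\frac{a^2}{2\nu}-a-\frac{\nu m}2\ge-\nu m,$$
which proves soundness.

For completeness, let $n_+=\#\{t:g_t=1\}$. Eigenvalue monotonicity gives
$$\mathrm{tr}\,M_{t+1}\le\mathrm{tr}\,[B_t]_+-k\delta_t\le\mathrm{tr}\,M_t+\nu\mathbf 1[g_t=1]-k\delta_t,$$
so $\sum_t\delta_t\le\nu n_+/k$. Since $M_{t+1}\succeq B_t-\delta_tI$, it follows that
$$M_{m+1}\succeq\nu\Big(\sum_tg_tx_tx_t^\top-\frac{n_+}kI\Big).$$
If $W<1$, then (4) applies with $n=m+1$, and we conclude that
$$\lambda_{\max}\Big(\sum_tg_tx_tx_t^\top\Big)\le\frac{n_+}k+\sqrt{2/\nu+m}<\frac{n_+}k+2m^{2/3}.\qquad∎$$

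## 7 Putting Everything Together

**Theorem 7.1** (Main). *Let $\tau$ be admissible. Run ProbeSGD with dyadic thresholds, RandomProbe, and $m=\lceil\sqrt T/\log_2T\rceil$. This is a randomized 4-vector method that uses $O(1)$ further scalars and $O(d)$ operations per round. For every $\delta\in(0,1)$, with probability $1-\delta$,*
$$\mathrm{Reg}(T)\lesssim b^2T+\bar R^2\sqrt T\,\log^2T\,\log(2/\delta).$$
*The same bound without the factor $\log(2/\delta)$ holds in expectation.*

*Proof.* The stored vectors are $w$, $h$, $\mathrm{Re}\,u$ and $\mathrm{Im}\,u$. By Proposition 6.2, $J/p\lesssim\log^3T$ and $L+smJ/p\lesssim\log T$. Theorem 5.1 therefore bounds the conditional expected loss of $n$ consecutive blocks by $An+B$, where
$$A\lesssim mb^2+\bar R^2\log T,\qquad 4mR^2\le B\lesssim\bar R^2m\log^3T.$$
There are at most $2T/m$ blocks, each with loss at most $4mR^2$. Also $(\hat y_t-y_t^*)^2\le2\Delta_t^2+2b^2$. This gives the bound in expectation, and Lemma 4.3 gives the bound with high probability. ∎

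**Choosing $\tau$.** Take $\tau=\tau_0+4\epsilon+R/T$ with $\tau_0$ as in the table. In each case $\tau$ is admissible and $b\lesssim b_0+\epsilon+R/T$.

| Mean-zero noise | $\tau_0$ | $b_0$ |
|---|---|---|
| symmetric, variance at most $\sigma^2$ | $4\sigma\sqrt{2/\kappa}$ | $\eta\sigma$ |
| $\sigma^2$-subgaussian | $4\sigma\sqrt{2\ln(4/(\eta\kappa))}$ | $\eta\sigma\sqrt{\log(1/\eta)}$ |
| $\mathbb E\lvert\xi\rvert^q\le\sigma^q$, $q>1$ | $4\sigma(2/(\eta\kappa))^{1/q}$ | $\eta^{1-1/q}\sigma$ |

Admissibility follows from the Chebyshev, Chernoff and Markov inequalities respectively. In the last two rows these also give $\bar\eta\le2\eta$.

In the first row, $\mathbb E\psi(\xi)=0$. In the others, $|\mathbb E\psi(\xi)|\le\mathbb E(|\xi|-\tau)_+$. This is at most $\eta\sigma$ in the second row and at most $\sigma^q/\tau^{q-1}$ in the third. The first row gives Theorem 1.1.

**Corollary 7.2** (Bandits). *For Huber-contaminated linear contextual bandits with $K$ actions, there is an algorithm using $O(Kd)$ operations per round whose clean pseudo-regret is $\lesssim\sqrt K\,(bT+\bar R\,T^{3/4}\log T)$.*

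*Proof.* We use the SquareCB reduction of [FR20], in the form proved in [CKMY21, Appendix A]. Given an online regression algorithm with expected clean regret at most $\mathcal R$, it achieves clean pseudo-regret $O(\sqrt{KT\mathcal R}+\epsilon\sqrt K\,T)$.

In each round it requests $K$ predictions, samples an action from them in $O(K)$ time, and returns one example to the regression algorithm. These predictions depend only on $w$ and the context, and our analysis allows Nature to see $w$. So Theorem 7.1 applies. ∎

**Theorem 7.3** (Deterministic methods). *Let $\epsilon=0$, $\mathcal D=\mathcal N(0,\sigma^2)$ with $0<\sigma\le R$, and $k\ge3$. Some deterministic $k$-vector method satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\lesssim\min\big\{\eta^2\sigma R,\ \ \eta^2\log(1/\eta)\sigma^2+\eta R^2/k\big\}\,T+o(T).$$

*Proof.* For the first bound, omit $h_2$. Take $\gamma=\kappa/64$, $m=\lceil\sqrt T\rceil$, and $\tau$ from the first row of the table. Summing Lemma 5.2 over blocks gives
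$$\mathbb E\sum_t\phi_t\lesssim\eta^2\tau^2T+\bar R^2\sqrt T.$$
Now use $\Delta_t^2\le(1+2R/\tau)\phi_t$.

For the second bound, use the fixed threshold and SketchProbe with rank $k-2$. Take $\tau$ from the second row of the table, increased by $R/\sqrt{k-2}$. Then $\beta R^2\le\tau^2$, $\bar\eta\le2\eta$ and $J\le k$. Theorem 5.1 with $m=\lceil T^{3/4}\rceil$ gives the claim, with remainder $\lesssim k\bar R^2T^{3/4}$. ∎

## 8 Lower Bound Against Deterministic Methods

**Theorem 8.1.** *Let $d\ge k+2$, $\epsilon=0$, $\mathcal D=\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\|w^*\|=R$. For every deterministic $k$-vector method, Nature has a strategy such that for all $T$,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac T{32}\min\{\eta^2\sigma R,\ \eta R^2/k\}.$$

*Proof.* Let $a=\min\{\eta\sigma/2,\ R/(2k)\}$.

**A response that carries no first-order information.** Let $Q$ be the law whose density is proportional to the pointwise maximum of the $\mathcal N(c,\sigma^2)$ densities over $|c|\le a$. The normalizing constant is $1+2a/(\sigma\sqrt{2\pi})\le1+\eta/2$. Hence, as measures,
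$$Q\ge(1-\eta/2)\,\mathcal N(c,\sigma^2)\qquad\text{for all }|c|\le a.$$

Define a pair $(Y,y)$ as a mixture of two components. Within each component, $Y$ and $y$ are independent.

- With probability $1-\eta/4$: $Y$ is uniform on $\{\pm a\}$, and $y\sim Q$.
- With probability $\eta/4$: $Y$ has the mean-zero law on $\{-a,R/2\}$, and $y\sim\mathcal N(R/2,\sigma^2)$.

The second moments of $Y$ in the two components are $a^2$ and $aR/2$, and $a\le R/2$. Therefore
$$\mathbb E[Y\mid y]=0,\qquad\mathbb E[Y^2\mid y]\le aR/2,\qquad\mathbb EY^2\ge\eta aR/8.\tag{5}$$

Given $Y=-a$, the second component has conditional probability at most $\eta/2$. Checking each value of $Y$ in turn gives
$$\mathrm{Law}(y\mid Y)\ge(1-\eta)\,\mathcal N(Y,\sigma^2),\qquad\mathrm{Law}(y)\ge(1-\eta)\,\mathcal N(0,\sigma^2).\tag{6}$$

**Nature's strategy.** Let $(Y_t,y_t)$ be i.i.d. copies of this pair. Let $V_t$ be the span of the learner's vectors before round $t$. Nature can compute $V_t$ because the learner is deterministic. Put
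$$I_t=\mathbf 1\big[\|\mathrm{Proj}_{V_t}w^*\|^2\le R^2/2\big].$$
Nature presents a unit vector $x_t\perp V_t$ with $\langle w^*,x_t\rangle=I_tY_t$, and the response is $y_t$.

Such a vector exists. We have $\dim V_t^\perp\ge2$, and when $I_t=1$ the component of $w^*$ in $V_t^\perp$ has norm at least $R/\sqrt2\ge|Y_t|$.

By (6), the law of $y_t$ given the past and $x_t$ dominates $(1-\eta)\mathcal N(\langle w^*,x_t\rangle,\sigma^2)$. Nature realizes this law by sampling from the normalized remainder in corrupted rounds. So the process is legal under Definition 4.1.

**The stored vectors remain uninformative.** The learner is always told that $x_t$ has norm $1$ and that all inner products are $0$. Its predictions and coefficients are therefore functions of the responses alone.

Inductively, choose an orthonormal basis of $V_t$ in which the coordinates of the stored vectors depend only on $y_{<t}$. Appending $x_t$ keeps this family orthonormal. A suitable basis of $V_{t+1}$ is obtained from the enlarged family by a matrix that has orthonormal rows and depends only on $y_{\le t}$.

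Consequently, the coordinate vector of $\mathrm{Proj}_{V_t}w^*$ is
$$C_t\,(I_1Y_1,\dots,I_{t-1}Y_{t-1})^\top,$$
where $C_t$ depends only on $y_{<t}$ and has at most $k$ rows, which are orthonormal.

Conditionally on $y_{<t}$, the variables $I_iY_i$ with $i<t$ are martingale differences, by (5). Hence
$$\mathbb E\|\mathrm{Proj}_{V_t}w^*\|^2\le\frac{aR}2\,\mathbb E\|C_t\|_F^2\le\frac{kaR}2\le\frac{R^2}4.$$
Markov's inequality gives $\Pr[I_t=1]\ge1/2$.

Finally, $Y_t$ has mean zero and is independent of $(\hat y_t,I_t)$. Therefore
$$\mathbb E(\hat y_t-I_tY_t)^2\ge\Pr[I_t=1]\cdot\mathbb EY^2\ge\eta aR/16.$$
Summing over $t$ proves the theorem. ∎

Conditioning on the coins shows that the same bound holds for randomized methods whose coins are known to Nature. The privacy of the coins in Theorem 7.1 is thus essential.

## A Proof of Lemma 4.3

If $A\ge B$, the claim follows from $\ell_i\le B$. Otherwise, split the sequence into runs of $\lfloor B/A\rfloor$ terms, the last possibly shorter. There are at most $2AN/B+1$ runs.

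From any point within a run, the rest of the run has conditional expected sum at most $2B$. So it exceeds $4B$ with probability at most $1/2$. When the partial sum first exceeds a given level, it overshoots by at most $B$. By induction on $j$, the total $X$ of a run satisfies
$$\Pr[X>5jB\mid\text{past}]\le2^{-j}.$$
It follows that
$$\mathbb E\big[e^{X/(10B)}\mid\text{past}\big]\le\sum_{j\ge0}2^{-j}e^{(j+1)/2}\le10.$$
Multiply over the runs and apply Markov's inequality. With probability $1-\delta$,
$$\sum_i\ell_i\le10B\big((2AN/B+1)\ln10+\ln(1/\delta)\big).\qquad∎$$
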